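# THE TREE METRICS OF HIDDEN VARIABLE MODELS WITH GIVEN MARGINS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In this paper we ask which tree metrics can arise from a general Markov model on a tree when the distribution of each single leaf is prescribed. We reduce the question to a Lipschitz extension problem in the probability simplex, and show that the answer depends sharply on the number of states. For binary variables the margins impose nothing beyond what holds for every distribution. For three states there are further inequalities. We find all of them, and show that on any trivalent tree they can involve every leaf at once. For four or more states, which includes DNA, it is NP-hard to decide whether given margins are compatible with a given tree metric.

*Key words and phrases.* general Markov models, hidden variables, tree metrics, paralinear distance, inequality constraints, Lipschitz extension.

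## 1. INTRODUCTION

A Markov process on a tree with hidden inner nodes is often studied through a small summary of the observed distribution: the margin of each leaf and one number for each pair of leaves. For binary variables this number is the correlation. For variables with $k$ states it is a normalized determinant of the two-way table, which on a logarithmic scale gives the *paralinear* or *LogDet* distance [7][8][15]. Under the model these distances form a tree metric even when the margins vary from leaf to leaf. This is why they are used for DNA sequences with unequal base compositions.

If all the margins are equal then every tree metric can occur. In practice, however, the margins are fixed by the data. Zwiernik and Smith [16, Section 3.3] pointed out that the means of binary variables restrict the edge parameters, so that only part of the space of tree metrics remains available. They did not determine this part. We therefore ask which tree metrics are compatible with given margins. In particular, if the distances of a distribution form a tree metric, can its margins still rule out the model?

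**Example 1.** Let $(X_1,X_2,X_3)$ take the values $111$, $222$, $333$, $123$ with probabilities $0.4$, $0.3$, $0.2$, $0.1$. The margins are
$$(0.5,0.3,0.2),\qquad (0.4,0.4,0.2),\qquad (0.4,0.3,0.3).$$
The paralinear distances are those of a tripod with edge lengths $\frac12\log\frac54$, $\frac12\log\frac43$, $\frac12\log\frac32$. Nevertheless, no three-state tripod model has these margins and distances. As we show in Section 3.2, the probabilities of its hidden states would have to sum to $0.9$.

The inequalities defining the whole model have been studied extensively. After partial results of Pearl and Tarsi [11], the binary model was described by Zwiernik and Smith [16][17], and its boundary by Allman, Rhodes, Sturmfels and Zwiernik [1]. Allman, Rhodes and Taylor [2] treated any number of states for nonsingular parameters. These descriptions use joint distributions of three or more leaves, which are the quantities we need to eliminate. The possible correlations have been described for symmetric models by Moulton and Steel [10], and for Gaussian models by Shiers, Zwiernik, Aston and Smith [14]. The latter also show that their constraints are necessary for certain non-Gaussian models. We know of no earlier description with arbitrary prescribed margins.

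Our starting point is an inequality of Jurkat and Ryser [6], which yields the least distance between two variables with given margins. The problem then becomes one of Lipschitz extension. For two states it is solved by McShane's formula [9], and nothing like Example 1 can happen. The main work concerns three states, where we obtain a complete system of inequalities, and four states, where we prove NP-hardness. The hardness proof is modelled on the ruler folding argument of Hopcroft, Joseph and Whitesides [5].

Section 2 fixes the notation. In Section 3 we derive the extension problem, solve the binary case and state the main theorem. Sections 4 and 5 treat three and four states, and Section 6 assembles the proof. We close with some comments on the scope of the results.

## 2. MARKOV MODELS AND DISTANCES ON TREES

2.1. **Trees and tree metrics.** Let $T=(V,E)$ be a tree with leaves $[n]=\{1,\dots,n\}$, $n\ge3$, whose inner nodes have degree at least three. It is *trivalent* if they all have degree three. Given lengths $\ell\in[0,\infty)^E$, let $d_\ell(u,v)$ be the length of the path from $u$ to $v$. The distances between leaves determine $\ell$. If all lengths are positive they also determine $T$ (see [3][13, Section 7.1]).

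2.2. **The paralinear distance.** A Markov process $(Y_v)_{v\in V}$ on $T$ with $k\ge2$ states is specified by a joint probability table on each edge, where the tables at a common node have the same margin there. The *general Markov model* $\mathcal M_T^k$ is the set of resulting distributions of the leaf variables $X_1,\dots,X_n$.

Let $\Delta_k$ be the set of strictly positive probability vectors in $\mathbb R^k$. For a probability table $J$ with margins $p,q\in\Delta_k$ put
$$\rho(J)=\frac{\det J}{\sqrt{\prod_a p_aq_a}},\qquad d(J)=-\log|\rho(J)|.$$
We call $d(J)$ the *distance* between the two variables. For $k=2$, $\rho$ is their correlation. If $Y_u,Y_v,Y_w$ form a Markov chain with positive margins and $Y_v$ has margin $\pi^v$, then $J_{uw}=J_{uv}\,\mathrm{diag}(\pi^v)^{-1}J_{vw}$. Hence
$$\rho_{uw}=\rho_{uv}\rho_{vw}. \tag{1}$$

**Definition 2.** Let $\pi=(\pi^1,\dots,\pi^n)\in\Delta_k^n$ and $\ell\in[0,\infty)^E$. The data $(\pi,\ell)$ are *realizable* if some distribution in $\mathcal M^k_T$ has margins $\pi^i$ and distances $d_\ell(i,j)$.

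Write $p^\downarrow$ for the decreasing rearrangement of $p$, and call $p$ *ordered* if $p=p^\downarrow$. Permuting the states of a leaf changes neither the model nor the distances. So it suffices to study *ordered data*, in which every $\pi^i$ is ordered.

## 3. MARGINS AND TREE METRICS

3.1. **A single edge.** Define a metric on $\Delta_k$ by
$$D(p,q)=\frac12\sum_{a=1}^k|\log p_a-\log q_a| .$$
The first part of the next lemma follows from the bound for permanents in [6]. We include its short proof.

**Lemma 3.** *Let $p,q\in\Delta_k$.*

(i) *Every table $J$ with margins $p,q$ satisfies $d(J)\ge D(p^\downarrow,q^\downarrow)$.*

(ii) *For every $\ell\ge D(p,q)$ there is a table with margins $p,q$ and $\rho(J)=e^{-\ell}$.*

*In particular $D(p^\downarrow,q^\downarrow)\le D(p,q)$.*

*Proof.* Let $J$ be a nonnegative matrix with row sums at most $p_1\ge\dots\ge p_k$ and column sums at most $q_1\ge\dots\ge q_k$. We show by induction on $k$ that $|\det J|\le\prod_a\min(p_a,q_a)$, which gives (i). After transposing if necessary, $p_k\le q_k$. Deleting the last row and any column leaves row sums at most $p_1,\dots,p_{k-1}$ and column sums at most $q_1,\dots,q_{k-1}$. Expansion along the last row completes the induction.

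For (ii) let $m_a=\min(p_a,q_a)$ and
$$J=\mathrm{diag}(m)+\frac{(p-m)(q-m)^{t}}{1-\sum_a m_a},$$
omitting the second term if $p=q$. This table has margins $p,q$. Since $p-m$ and $q-m$ have disjoint supports, $J$ is triangular after reordering the states. Thus $\det J=\prod_a m_a$ and $\rho(J)=e^{-D(p,q)}$. All smaller positive values of $\rho$ occur on the segment from $J$ to $pq^t$. □

3.2. **An extension problem.** An *extension* of $(\pi,\ell)$ is a choice of $\pi^v\in\Delta_k$ at each inner node such that
$$D(\pi^u,\pi^v)\le\ell_{uv}\qquad\text{for all }uv\in E. \tag{2}$$

**Proposition 4.** *Ordered data are realizable if and only if they have an extension. In that case they have an extension in which every $\pi^v$ is ordered.*

*Proof.* Given an extension, choose the edge tables by Lemma 3(ii) and apply (1).

Conversely, take a process realizing the data. Each inner node $v$ separates two leaves. Their table is nonsingular and is a sum of rank one matrices, one for each state in the support of $Y_v$. So the margin of $Y_v$ is positive. By (1) the distances across edges add up to $d_\ell$ between leaves, and hence equal $\ell$. By Lemma 3(i) the decreasing rearrangements of the margins satisfy (2). □

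In Example 1 we have $d_\ell(i,j)=D(\pi^i,\pi^j)$ for all three pairs. By (2), each coordinate of the central vector must therefore lie between the corresponding coordinates of $\pi^i$ and $\pi^j$, for every pair. This forces the vector $(0.4,0.3,0.2)$, so there is no extension.

The next lemma compares different numbers of states.

**Lemma 5.** (i) *If ordered data with $k+1$ states are realizable, they remain realizable after the last coordinate of each margin is deleted and the others are renormalized.*

(ii) *Let $(\pi,\ell)$ be ordered data with $k$ states, let $0<\eta\le\frac12\min_i\pi^i_k$, and put $\tilde\pi^i=((1-\eta)\pi^i,\eta)$. Then $(\tilde\pi,\ell)$ is realizable if and only if $(\pi,\ell)$ is.*

*Proof.* Let $p,q\in\Delta_{k+1}$ be ordered, and let $p',q'$ be their renormalized truncations. Then
$$2D(p',q')\le\sum_{a\le k}\Big|\log\frac{p_a}{q_a}\Big|+k\,\Big|\log\frac{1-p_{k+1}}{1-q_{k+1}}\Big|\le 2D(p,q),$$
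because $p_{k+1},q_{k+1}\le\frac1{k+1}$ and $\frac k{1-t}\le\frac1t$ for $0<t\le\frac1{k+1}$. Truncating an ordered extension now proves (i). In (ii) the data $(\tilde\pi,\ell)$ are ordered, so (i) gives one implication. The other holds because $p\mapsto((1-\eta)p,\eta)$ preserves $D$. □

3.3. **The binary case.** Here the states are $0$ and $1$. To a variable with mean $\lambda\in(0,1)$ we attach the number $t=\frac12\log\frac{\lambda}{1-\lambda}$. In this coordinate $D=|t-t'|$, so $\Delta_2$ is isometric to the real line. We can also allow zero correlations and keep track of signs.

**Proposition 6.** *Let $P$ be any distribution of $n$ nonconstant binary variables. Some distribution in $\mathcal M^2_T$ has the same means and covariances as $P$ if and only if there are $\rho_e\in[-1,1]$, $e\in E$, such that each correlation $\rho_{ij}$ is the product of the $\rho_e$ on the path from $i$ to $j$.*

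The condition says that $P$ has the correlation matrix of a Gaussian latent tree model on $T$. Thus the constraints of [14] are also sufficient for binary variables, whatever the means.

*Proof.* Necessity follows from (1), with $\rho_e=0$ on any edge incident with a constant variable.

For sufficiency, delete the edges with $\rho_e=0$. Choose signs $s_v$ such that $s_us_v\rho_{uv}>0$ on the remaining edges, and swap the values of $X_i$ whenever $s_i=-1$. We may then assume that $\rho_e=e^{-\ell_e}$ on these edges. The table of two leaves $i,j$ in the same component satisfies
$$0<\det J\le J_{00}J_{11}\le\min(1-\lambda_i,1-\lambda_j)\min(\lambda_i,\lambda_j),$$
which gives $|t_i-t_j|\le d_\ell(i,j)$. Following [9], put
$$t_v=\min_i\,\{t_i+d_\ell(i,v)\}, \tag{3}$$
where $i$ runs over the leaves of $T$ in the component of $v$. If there are none, put $t_v=0$. This agrees with the given values at the leaves, and $|t_u-t_v|\le\ell_{uv}$ on the remaining edges. Now use Lemma 3(ii) on these edges and product tables on the deleted ones. □

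The same argument gives the exact freedom left in each third moment. Write $\mu_{ij}$ and $\mu_{ijl}$ for central moments.

**Corollary 7.** *Suppose that $P$ has correlations $\rho_{ij}=e^{-d_\ell(i,j)}$, and let $h$ be the node separating the leaves $i,j,l$. Over the distributions in $\mathcal M_T^2$ with the means and covariances of $P$, the values of $\mu_{ijl}$ are exactly*
$$-2\sqrt{\mu_{ij}\mu_{il}\mu_{jl}}\,\sinh t,\qquad \max_{m\in[n]}\{t_m-d_\ell(m,h)\}\le t\le\min_{m\in[n]}\{t_m+d_\ell(m,h)\}.$$

*Proof.* Label the hidden states so that all edge correlations are positive. The tripod formulas [16, (19)] give
$$\frac{\mu_{ijl}}{\sqrt{\mu_{ij}\mu_{il}\mu_{jl}}}=\frac{1-2\lambda_h}{\sqrt{\lambda_h(1-\lambda_h)}}=-2\sinh t_h.$$
As in the last proof, the possible $(t_v)$ are exactly the solutions of $|t_u-t_v|\le\ell_{uv}$ with the given leaf values. They form a convex set on which $t_h$ obeys the stated bounds. The bounds are attained by (3) and its analogue with a maximum. □

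3.4. **The main theorem.** To state the inequalities for three states we change coordinates. For $p\in\Delta_3$ and $\{a,b,c\}=\{1,2,3\}$ let
$$w_a(p)=\sqrt{\frac{p_bp_c}{p_a}},\qquad g(w)=w_1w_2+w_1w_3+w_2w_3,\qquad \varphi(s,t)=\frac{1-st}{s+t}.$$
Root $T$ at an inner node, and put $\bar L^i=\bar U^i=w(\pi^i)$ at the leaves. Moving towards the root, at each inner node $v$ compute
$$L^v_a=\max_{u}\,e^{-\ell_{uv}}\bar L^u_a,\qquad U^v_a=\min_{u}\,e^{\ell_{uv}}\bar U^u_a,$$
where $u$ runs over the children of $v$. Test the five inequalities
$$L_a^v\le U_a^v\quad(a=1,2,3),\qquad g(L^v)\le1\le g(U^v). \tag{4}$$
If they hold, continue with
$$\bar L^v_a=\max\{L^v_a,\varphi(U^v_b,U^v_c)\},\qquad \bar U^v_a=\min\{U^v_a,\varphi(L^v_b,L^v_c)\}. \tag{5}$$
Given the margins and the numbers $e^{-\ell_e}$, this takes $O(n)$ arithmetic operations, square roots and comparisons.

**Theorem 8.** *Consider ordered data $(\pi,\ell)$ with $k$ states.*

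(A) *For $k=2$ the data are realizable if and only if $D(\pi^i,\pi^j)\le d_\ell(i,j)$ for all leaves $i,j$. This holds automatically if they are the margins and distances of some joint distribution.*

(B) *For $k=3$ the data are realizable if and only if (4) holds at every inner node.*

(C) *For every $k\ge3$ and every trivalent tree $T$ there is a distribution $P$ on $[k]^n$ with the following properties. Its distances form a tree metric on $T$ with positive edge lengths. No $k$-state general Markov model, on any tree, has its margins and distances. Yet for each leaf $i$, some distribution in $\mathcal M_T^k$ has the same margins and distances as $P$ on $[n]\setminus\{i\}$.*

(D) *For every fixed $k\ge4$ it is NP-hard to decide realizability, given a trivalent tree, rational margins and rational numbers $e^{-2\ell_e}$.*

We complete the proof in Section 6.

## 4. THREE STATES

4.1. **Propagation of boxes.** Since $p_a=w_bw_c$, the map $w$ identifies $\Delta_3$ with the surface $S=\{w\in\mathbb R^3_{>0}:g(w)=1\}$. If $p\ne q$ then $\log p-\log q$ has entries of both signs. Its $\ell_1$-norm is therefore its largest inner product with one of $\pm(-1,1,1)$, $\pm(1,-1,1)$, $\pm(1,1,-1)$. In other words,
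$$D(p,q)=\max_a|\log w_a(p)-\log w_a(q)|. \tag{6}$$

The function $g$ is strictly increasing in each variable. So a nonempty box $[L,U]\subset\mathbb R^3_{>0}$ meets $S$ if and only if $g(L)\le1\le g(U)$. Apply this with the $a$-th coordinate fixed at $x\in[L_a,U_a]$. The value $x$ occurs on $[L,U]\cap S$ if and only if $\varphi(U_b,U_c)\le x\le\varphi(L_b,L_c)$. Hence (5) gives the smallest box containing $[L^v,U^v]\cap S$.

**Lemma 9.** *Let $F=[L,U]\cap S$ be nonempty, and suppose that $[L,U]$ is the smallest box containing $F$. Let $\ell\ge0$ and $\rho=e^{-\ell}$. The set of points of $S$ within distance $\ell$ of $F$ is $[\rho L,U/\rho]\cap S$.*

*Proof.* One inclusion follows from (6). For the other let $y\in[\rho L,U/\rho]\cap S$. The box $[L,U]\cap[\rho y,y/\rho]$ is nonempty, and we must show that it meets $S$. Let $x$ and $x'$ be its lower and upper corners.

Each $x_a$ equals $L_a$ or $\rho y_a$, so after renumbering one of two cases occurs. If $x_1=\rho y_1$ and $x_2=\rho y_2$, then $x_3\le y_3/\rho$ gives
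$$g(x)\le\rho^2y_1y_2+y_1y_3+y_2y_3\le1.$$
If $x_1=L_1$ and $x_2=L_2$, take a point of $F$ with third coordinate $U_3$, which exists by minimality of the box. It dominates $x$, so again $g(x)\le1$.

The same two cases with all inequalities reversed give $g(x')\ge1$. □

**Proposition 10.** *Data with three states have an extension if and only if (4) holds at every inner node.*

*Proof.* Let $F_v\subset S$ be the set of values taken at $v$ by solutions of (2) on the subtree below $v$. At a leaf it is a single point. At an inner node it is the intersection, over the children $u$, of the closed $\ell_{uv}$-neighbourhoods of $F_u$. If these $F_u$ are nonempty, induction and Lemma 9 give $F_v=[L^v,U^v]\cap S$. This set is nonempty exactly when (4) holds, and then its smallest box is (5). An extension exists exactly when all the $F_v$ are nonempty. □

4.2. **A constraint involving all the leaves.** The four-point condition and the inequalities of [16] each involve at most four leaves. There is no such bound for our problem.

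**Proposition 11.** *Statement (C) holds for $k=3$, with ordered margins.*

*Proof.* We first build realizable data in which no edge can be shortened. Colour the nodes of $T$ black and white so that neighbours differ and a chosen inner node $h$ is white. Colour the edges $1,2,3$ so that all three colours meet at each inner node. Fix $p\in\Delta_3$ with $p_1>p_2>p_3>\frac14$, and let $f_a=3e_a-(1,1,1)$, where $e_a$ is the $a$-th unit vector. Put $\pi^h=p$ and require
$$\pi^{v}=\pi^{u}+\varepsilon f_a$$
whenever an edge of colour $a$ joins a white node $u$ to a black node $v$. For small $\varepsilon>0$ all these vectors are positive and ordered. Let $\ell^\circ_{uv}=D(\pi^u,\pi^v)>0$ and $x_a=\log w_a$. On such an edge $\log\pi^v-\log\pi^u$ has the signs of $f_a$, so
$$x_a(\pi^u)-x_a(\pi^v)=\ell^\circ_{uv},\qquad |x_b(\pi^u)-x_b(\pi^v)|<\ell^\circ_{uv}\quad(b\ne a). \tag{7}$$
We keep the leaf margins fixed from now on.

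*If $\ell\le\ell^\circ$ and $\ell\neq\ell^\circ$, there is no extension.* Suppose that $\hat\pi$ is one, and let $y^v=x(\hat\pi^v)-x(\pi^v)$. By (6) and (7), an edge of colour $a$ from a white $u$ to a black $v$ has $y_a^u\le y_a^v$. The inequality is strict if the edge has been shortened, so some $y^v$ is nonzero. A nonzero $y^v$ has entries of both signs, because $g$ is strictly increasing, and it can occur only at an inner node.

Start at such a node. Leave each white node along a colour $a$ with $y_a>0$, and each black node along a colour $a$ with $y_a<0$. At the next node $y_a$ has the same sign. So that node is inner, and we leave it along a different colour. This is an infinite walk without backtracking in a finite tree, which is impossible.

*If $\ell$ is close to $\ell^\circ$, then for each leaf $i$ we can satisfy (2) except on the edge at $i$.* Root $T$ at $i$ and work towards the root. At an inner node let $a,b$ be the colours of the edges to its children. Choose $x_a$ and $x_b$ so that the equality in (7) holds on these edges with $\ell$ in place of $\ell^\circ$, and put $w_c=\varphi(w_a,w_b)$. For $\ell=\ell^\circ$ this recovers the $\pi^v$. By continuity, for nearby $\ell$ all points lie in $S$ and the strict inequalities in (7) persist. Lengthening the edge at $i$ then gives realizable data which agree with $(\pi,\ell)$ on $[n]\setminus\{i\}$.

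It remains to obtain such an $\ell$ from a joint distribution. For small $\tau\in(0,\varepsilon)$ let $(Z_1,Z_2,Z_3)$ equal $(s,s,s)$ with probability $p_s-\tau$, for $s=1,2,3$, and $(1,2,3)$ with probability $3\tau$. Then $Z_a$ has margin $q^a=p+\tau f_a$. The two-way tables are triangular, and the distance between $Z_a$ and $Z_b$ is $\nu_a+\nu_b$, where
$$\nu_a=\tfrac12\log\frac{p_a+2\tau}{p_a-\tau}.$$

Let $v_a$ be the neighbour of $h$ along colour $a$. Given $Z$, generate the three branches at $h$ independently, the $a$-th by a Markov process started from $Z_a$. By Lemma 3(ii) we can give this process the margins $\pi^v$, the distance $D(q^a,\pi^{v_a})$ on its first step, and the distances $\ell^\circ$ afterwards. Let $P$ be the distribution of the leaves.

Since $q^a$ lies on the segment from $p$ to $\pi^{v_a}$, we have $D(q^a,\pi^{v_a})=\ell^\circ_{hv_a}-D(p,q^a)$. By (1) the distances of $P$ are $d_\ell$, where $\ell=\ell^\circ$ away from $h$ and
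$$\ell^\circ_{hv_a}-\ell_{hv_a}=D(p,q^a)-\nu_a=\frac\tau2\Big(\frac1{p_b}+\frac1{p_c}-\frac1{p_a}\Big)+O(\tau^2).$$
The bracket is positive because all $p_s$ lie in $(\frac14,\frac12)$. So for small $\tau$ both statements above apply. Finally, $T$ is trivalent and $\ell$ is positive, so no other tree carries the metric $d_\ell$. □

## 5. FOUR STATES

5.1. **Networks in a normed space.** Near $(\frac12,\frac16,\frac16,\frac16)$ the space $(\Delta_4,D)$ is approximated, after rescaling, by $\mathbb R^3$ with the norm
$$N(z)=3(|z_1|+|z_2|+|z_3|)+|\sigma(z)|,\qquad \sigma(z)=z_1+z_2+z_3 .$$
Extension in this normed space is a linear program. However, we shall see that in $\Delta_4$ six leaves can confine a node to exactly two points. We add this possibility to the linear problem. Write $\mathbf 1=(1,1,1)$.

**Definition 12.** A *network* is a tree with rational edge lengths $b_e\ge0$ in which each leaf is a pin or a switch. A *pin* must be placed at a given point of $\mathbb Q^3$. A *switch* must be placed at one of the two points $\pm h\mathbf 1$, for a given rational $h>0$. A *solution* is a placement $(z^v)$ of all the nodes which obeys these rules and has $N(z^u-z^v)\le b_{uv}$ on every edge.

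Consider a family of subsets of $\mathbb R^3$ with rational parameters. We call it *available* if any member $Z$ can be imposed on a node in the following sense. Given $M$ and the parameters of $Z$, we can compute in polynomial time subtrees of bounded size to attach to the node. For $z\in[-M,M]^3$, these subtrees must have a solution with the node at $z$ if and only if $z\in Z$.

Intersections of boundedly many available sets are available. The construction can also be nested: since $N\ge\|\cdot\|_\infty$, a neighbour along an edge of length $b$ lies in the cube $[-M-b,M+b]^3$. Put
$$\alpha(z)=z_1-2z_2+4z_3,\quad \beta(z)=4z_1+4z_3,\quad \gamma(z)=2z_1+2z_2-z_3,\quad r=(-2,3,2).$$
The common kernel of any two of these forms is $\mathbb Rr$. Writing each of $\alpha,\beta,2\gamma$ as $\sigma$ plus a remainder shows that
$$N(z)\ge\alpha(z)+3|z_1|,\qquad N(z)\ge\beta(z)+2|z_2|,\qquad N(z)\ge2|\gamma(z)|. \tag{8}$$

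**Lemma 13.** *The planes $\{\alpha=c\}$ and $\{\beta=c\}$, the lines parallel to $r$, and the pairs of planes $\{|\gamma-c|=t\}$ with $t>0$ are available.*

*Proof.* We use the following device. Let $W$ be a subspace whose rational translates are available. Suppose that the $N$-distance to $W$ agrees with a rational linear form $\xi$ near a rational vector $y$ with $\xi(y)=1$. Join a node by an edge of length $R$ to a node confined to $(c-R)y+W$. Take $R$ to be a sufficiently large constant multiple of $M+|c|$. By homogeneity, the distance from $z\in[-M,M]^3$ to this translate is $\xi(z)-c+R$. So the half-spaces $\xi\le c$ are available. By symmetry so are the half-spaces $\xi\ge c$, and hence the level planes of $\xi$.

First take $W=0$, using pins. Near $(1,1,1)$, $(1,1,-1)$ and $(1,1,-3)$ the norm equals $4\sigma$, $2\gamma$ and $2(z_1+z_2-2z_3)$ respectively. This gives the half-spaces and planes with normals $(1,1,1)$, $(2,2,-1)$, $(1,1,-2)$ and their permutations. The normals $(-1,2,2)$ and $(1,-2,1)$ cut out the lines parallel to $(2,1,0)$. The normals $(-1,2,2)$ and $(2,-1,2)$ cut out those parallel to $r'=(2,2,-1)$.

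Next take $W=\mathbb R(2,1,0)\subset\ker\alpha$. We have $\alpha\le N$, with equality on the cone spanned by $(0,0,1)$ and $(0,-1,1)$. This cone spans a plane complementary to $W$. So the distance to $W$ equals $\alpha$ near any point in the relative interior of the cone. This gives the level planes of $\alpha$, and then the lines parallel to $r$. The same argument with $W=\mathbb Rr$ and the cone spanned by $(1,0,0)$ and $(0,0,1)$ gives the level planes of $\beta$.

Now we use switches. For large $R$ we have $N(z\mp R\mathbf 1)=12R\mp4\sigma(z)$ on the cube. An edge of length $12R-4t$ to the switch $\pm R\mathbf 1$ therefore imposes $|\sigma|\ge t$. Intersecting with $|\sigma|\le t$ and with a line parallel to $r'$, we obtain all pairs $\{y\pm Rr'\}$ with $\sigma(y)=0$.

Since $N=2\gamma$ near $r'$, for large $R$ we have
$$N(z-y\mp Rr')=18R\mp2\gamma(z-y)$$
on the cube. An edge of length $18R-2t$ to a node confined to this pair imposes $|\gamma(z-y)|\ge t$. Take $y=\frac c3(1,0,-1)$, so that $\gamma(y)=c$, and intersect with $|\gamma-c|\le t$. In both steps $R$ can be taken linear in $M+|c|+t$. □

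5.2. **Encoding a partition problem.** The problem PARTITION asks whether given positive integers $a_1,\dots,a_m$ admit signs $s_j$ with $\sum_js_ja_j=0$. It is NP-complete [4].

**Proposition 14.** *It is NP-hard to decide whether a network has a solution. This holds even for networks which have a pin and whose inner nodes all have degree at least three.*

*Proof.* Consider the vectors
$$f_1^+=(0,0,18),\qquad f_2^+=(-1,0,-2),\qquad f_3^+=(0,0,6),$$
$$f_1^-=(0,-12,12),\qquad f_2^-=(1,0,2),\qquad f_3^-=(6,0,0).$$
For either sign their norms are $72$, $12$, $24$, and
$$f_1^\pm+f_2^\pm+f_3^\pm=f\pm2r,\qquad f=(3,-6,18).$$
Up to sign, each of the six vectors $z$ has either $z_1=0$ and $N(z)=\alpha(z)$, or $z_2=0$ and $N(z)=\beta(z)$. By (8), each of them satisfies
$$N(z+tr)>N(z)\qquad\text{for all }t\ne0. \tag{9}$$

Let $o_j=(a_1+\dots+a_j)f$. Take a path $A_0,B_1,C_1,A_1,\dots,B_m,C_m,A_m$, and give the three edges from $A_{j-1}$ to $A_j$ the lengths $72a_j$, $12a_j$, $24a_j$. Pin $A_0$ at $o_0=0$ and $A_m$ at $o_m$. On the other nodes impose
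$$A_j\in o_j+\mathbb Rr,\qquad B_j\in o_{j-1}+a_jf_1^\pm+\mathbb Rr,\qquad C_j\in o_{j-1}+a_j(f_1^\pm+f_2^\pm)+\mathbb Rr,$$
where each of the last two sets is a union of two lines. Relative to $o_{j-1}$, these two sets are given by $|\gamma+27a_j|=9a_j$ together with $\alpha=72a_j$ and $\beta=60a_j$ respectively. So Lemma 13 applies, with $M=108\sum_ja_j$. Every inner node of the resulting network has degree at least three.

In a solution, $B_j$ and $C_j$ use the same sign $s_j$. Otherwise their values of $\gamma$ differ by $18a_j$, and by (8) their distance is at least $36a_j$. The three steps from $A_{j-1}$ to $A_j$ are thus congruent to $a_jf_1^{s_j}$, $a_jf_2^{s_j}$, $a_jf_3^{s_j}$ modulo $\mathbb Rr$. By (9) and the choice of lengths they equal these vectors. The path therefore ends at $o_m+2(\sum_js_ja_j)r$, which forces $\sum_js_ja_j=0$. Conversely, signs with this property give a solution by taking these steps. □

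5.3. **From networks to margins.** We now return to the simplex.

**Proposition 15.** *From a network as in Proposition 14 one can compute, in polynomial time, ordered four-state data which are realizable if and only if the network has a solution. The margins and the numbers $e^{-2\ell_e}$ are rational.*

*Proof.* Fix the positions of the switches. The least $\theta\ge0$ for which the lengths $b_e+\theta$ admit a solution is the value of a rational linear program. Its bit size is therefore polynomially bounded [12, Chapter 10], uniformly over the positions of the switches. So we can compute a rational $\varepsilon\in(0,1)$ of polynomial bit size such that the network has a solution whenever it has one with the lengths $b_e+2\varepsilon$.

Let $B\ge1$ be an integer bounding $\sum_e(b_e+1)$, the sup-norms of all pins, and $8h$ for all switches. Put $c=2B(1,0,-1)$ and $\delta=\varepsilon/(KB^2)$, where $K\ge16$ is an absolute integer constant chosen below. Index the states by $0,1,2,3$ and define
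$$\Phi(z)=\tfrac16\big(3-\delta\sigma(z),\ \mathbf 1+\delta(z+c)\big).$$
This is an affine bijection from $\mathbb R^3$ onto the vectors with sum one. The vector $\Phi(z)$ is positive for $\|z\|_\infty\le6B$, and ordered for $\|z\|_\infty\le B$. On the cube $[-6B,6B]^3$ the mean value theorem gives
$$\tfrac6\delta\,D(\Phi(z),\Phi(z'))=N(z-z')+O(\delta B^2). \tag{10}$$
Here and below the implied constants are absolute.

Replace each pin $z$ by a leaf with margin $\Phi(z)$. Give each edge the length $\ell_e=\frac12\log(1+\delta(b_e+\varepsilon)/3)$, so that
$$\tfrac6\delta\,\ell_e=b_e+\varepsilon+O(\delta B^2). \tag{11}$$

A switch $\pm h\mathbf 1$ will become an inner node confined to the two points
$$p^\pm=\Phi\big(\pm h(\mathbf 1+\delta c)\big)=\Big(\frac{1\mp\delta h}2,\ \frac{1\pm\delta h}6\,(\mathbf 1+\delta c)\Big).$$
For $a=1,2,3$ let $\chi^a\in\mathbb R^4$ have entry $-1$ in position $a$ and $1$ elsewhere. The second expression for $p^\pm$ shows that $\chi^a\cdot\log p^+=\chi^a\cdot\log p^-$. Let $y^a=2h\mathbf 1-10he_a$. Both vectors $\Phi(y^a)-p^\pm$ have the signs $\chi^a$, and both vectors $\Phi(-y^a)-p^\pm$ have the signs $-\chi^a$. So each of the six ordered vectors $\Phi(\pm y^a)$ is equidistant from $p^+$ and $p^-$. Attach them to the node as leaves, with these distances as edge lengths.

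Both $p^+$ and $p^-$ satisfy the six new constraints. Conversely, if $q$ satisfies them then
$$\chi^a\cdot(\log\Phi(y^a)-\log q)\le2D(\Phi(y^a),q)\le\chi^a\cdot(\log\Phi(y^a)-\log p^+),$$
and similarly for $-y^a$ and $-\chi^a$. Hence $\log q-\log p^+$ is orthogonal to $\chi^1,\chi^2,\chi^3$, and so equals $t(-1,1,1,1)$ for some $t$. The sum of the entries of $q$ is a strictly convex function of $t$, so it equals one for at most two values of $t$. Thus $q\in\{p^+,p^-\}$.

The data are now defined, and they are rational of polynomial size. In any extension, each node of the original network is within distance $\delta B/6$ of a former pin. Its coordinates are therefore within a factor $e^{\delta B/3}$ of those of that pin, and it equals $\Phi(z)$ with $\|z\|_\infty\le6B$. Any solution of the network also lies in this cube. So (10) applies in both situations. Moreover, $\Phi^{-1}(p^\pm)$ differs from $\pm h\mathbf 1$ by $O(\delta B^2)$.

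Choose $K$ so that this error and those in (10) and (11) total at most $\varepsilon$ on each edge. A solution then gives an extension, by applying $\Phi$ and placing the switches at $p^\pm$. An extension gives a solution with the lengths $b_e+2\varepsilon$, and hence a solution of the original network. Proposition 4 finishes the proof. □

## 6. PROOF OF THE MAIN THEOREM

By Proposition 4, ordered data are realizable exactly when they have an extension.

In (A), the inequalities are necessary by (2) and the triangle inequality. They are sufficient by (3). By Lemma 3(i) they hold for the margins and distances of any joint distribution. Part (B) is Proposition 10.

Proposition 11 gives (C) for $k=3$. To pass from $k$ to $k+1$ states, mix $P$ with the point mass at $(k+1,\dots,k+1)$, giving the latter a small weight $\eta$. Each two-way table $J$ becomes block diagonal with blocks $(1-\eta)J$ and $\eta$, so the distances do not change. Lemma 5(ii), applied to $\ell$ and to each of its versions with one lengthened leaf edge, shows that the required properties persist.

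Propositions 14 and 15 give (D) for $k=4$, since nodes of higher degree can be resolved by edges of length zero without affecting the existence of an extension. Repeated use of Lemma 5(ii) gives (D) for every fixed $k>4$. □

## 7. DISCUSSION

For binary variables the restriction anticipated in [16] is exactly $D(\pi^i,\pi^j)\le d_\ell(i,j)$ for the ordered margins. Since every distribution satisfies it, it cannot be used to reject the model. Once the correlations fit a tree, any further evidence against the model must come from moments of order three or more.

With more states the margins do carry such evidence. By Lemma 5(i), the inequalities (4) give a necessary condition for every $k\ge3$: keep the three most frequent states at each leaf, renormalize, and leave the distances unchanged. For DNA this test uses only the base compositions and the paralinear tree. We have not studied its behaviour under sampling error.

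Part (D) concerns exact decision. The reduction uses data of exponential precision near $(\frac12,\frac16,\frac16,\frac16)$, so it does not exclude efficient approximate tests. We do not know whether the four-state problem remains hard when all the margins are close to uniform.
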